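# Simple temporal constraint networks: a proof by back-substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechter, Meiri and Pearl showed that a simple temporal problem (STP), which has one interval constraint on each pair of time points, is solved by a single run of the Floyd–Warshall algorithm. The run decides consistency and, for a consistent problem, returns a network that is minimal and decomposable. This paper derives all of these conclusions from one short lemma, by reading the run backwards. The proof uses no shortest paths, no triangle inequality and no prior knowledge of what the algorithm computes. Closed, open, semi-open and unbounded intervals are covered without case distinctions. For nonempty closed intervals, the usual statements about shortest paths and negative cycles follow as a corollary.

## 1. Introduction

Bounds on the time elapsed between events are basic data in planning, scheduling and verification. Their feasibility was related to cycles in a weighted graph by Shostak [13], among others. Dechter, Meiri and Pearl [4] placed such bounds in Montanari's theory of constraint networks [11], under the name *simple temporal problem*. Their central result says that, for an STP on $n$ time points, $O(n^3)$ arithmetic operations suffice to decide consistency and, in the consistent case, to obtain:

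(1) an equivalent *decomposable* network, in which every locally consistent assignment extends to a solution [4, Theorem 3.3];

(2) the exact range of each variable and of each difference of two variables [4, Corollaries 3.4 and 3.5];

(3) a solution, assembled in any order without backtracking.

Their proof is written for closed intervals. The extension to open and semi-open intervals is asserted in [4, Section 7].

The usual proofs have two halves. One shows that the algorithm computes shortest path lengths and detects negative cycles. The other shows that shortest path lengths have the extension property. Strict inequalities then need a further argument.

The proof given here removes the intermediate notion. It rests on one observation: *an assignment that satisfies the network after round $k$ can be extended to $X_k$ so that it satisfies the network before round $k$.* If $X_k$ has no value yet, this is the classical back-substitution step of variable elimination. If $X_k$ already has a value, there is nothing to do. One run therefore serves every set of preassigned variables.

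**Example 1.1.** A parcel leaves a depot at noon or later, but before 12:10. It takes 20–30 minutes to reach a hub, and more than 10 further minutes to reach the customer, who must have it by 12:45. When can it be delivered? Is there a schedule that delivers it at 12:32?

Section 2 fixes the model, and Section 3 contains the whole proof. Section 4 translates the result into the language of distance graphs. Section 5 compares the proof with earlier ones, and Section 6 concludes. Problems with several intervals per constraint are not treated.

## 2. The STP model

The variables $X_0,\dots,X_n$ are real, and $V=\{0,\dots,n\}$. An *interval* is any convex subset of $\mathbb R$. The intersection of two intervals is an interval, and so is their *composition*

$$I+J=\{s+t \mid s\in I,\ t\in J\}. \tag{2.1}$$

A *network* $N$ consists of intervals $N_{ij}$, for $i,j\in V$, such that

$$N_{ji}=-N_{ij},\qquad N_{ii}\subseteq\{0\}. \tag{2.2}$$

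An *STP* is a network $T$ with $T_{ii}=\{0\}$ for all $i$. An unconstrained pair has $T_{ij}=\mathbb R$.

An assignment $x=(x_i)_{i\in S}$ on a set $S\subseteq V$ *satisfies* $N$, or is *locally consistent*, if

$$x_j-x_i\in N_{ij}\quad\text{for all } i,j\in S. \tag{2.3}$$

When $S=V$ it is a *solution*. A network is *consistent* if it has a solution, and *decomposable* if every assignment satisfying it extends to a solution. Networks with the same solutions are *equivalent*. The *minimal network* of a consistent STP is the equivalent network contained, entry by entry, in every other equivalent network.

As in [4], $X_0$ is the origin of time, and a unary constraint on $X_i$ is stored in $T_{0i}$. Solutions are invariant under translation, so we may always arrange $x_0=0$. Local consistency that includes the unary constraints is the case $0\in S$, $x_0=0$ of (2.3). The *minimal domain* of $X_i$ is the set of its values in solutions with $x_0=0$.

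**Definition 2.1.** The *relaxation of $N$ through $k$*, denoted $R_kN$, is given by

$$(R_kN)_{ij}=N_{ij}\cap(N_{ik}+N_{kj}),\qquad i,j\in V. \tag{2.4}$$

Relaxation preserves (2.2), so $R_kN$ is a network. It is equivalent to $N$: its entries are contained in those of $N$, and a solution of $N$ satisfies it because $x_j-x_i=(x_k-x_i)+(x_j-x_k)$.

## 3. Solving the simple temporal problem

Given an STP $T$, the algorithm of Fig. 1 relaxes once through each variable. Its output $M$ is thus equivalent to $T$.

> 1. $T^0\leftarrow T$;
> 2. for $k:=0$ to $n$ do $T^{k+1}\leftarrow R_kT^k$;
> 3. $M\leftarrow T^{n+1}$.

*Fig. 1. The Floyd–Warshall algorithm [6], written on intervals.*

**Lemma 3.1.** *Let $N$ be a network with $N_{kk}=\{0\}$. Every assignment on a set $S$ that satisfies $R_kN$ extends to an assignment on $S\cup\{k\}$ that satisfies $N$.*

**Proof.** The given assignment $x$ already satisfies $N$. If $k\in S$ we are done, and if $S=\emptyset$ any value of $x_k$ will do. Otherwise, by (2.2), it suffices to find a point $x_k$ that lies in all the intervals $I_i=x_i+N_{ik}$, $i\in S$.

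For $i,j\in S$, possibly equal, (2.4) gives $x_j-x_i=s+t$ with $s\in N_{ik}$ and $t\in N_{kj}$. The point $p_{ij}=x_i+s=x_j-t$ then lies in $I_i\cap I_j$. Put $x_k=\max_i\min_j p_{ij}$, with indices ranging over $S$. For every $m\in S$,

$$\min_j p_{mj}\ \le\ x_k\ \le\ \max_i p_{im}. \tag{3.1}$$

Both bounds are points of the interval $I_m$, so $x_k\in I_m$. $\square$

**Theorem 3.2** (Decomposability). *Let $T$ be an STP and $M$ the output of Fig. 1. If no entry of $M$ is empty, then every assignment satisfying $M$ extends to a solution of $T$.*

**Proof.** Since $\emptyset\ne M_{kk}\subseteq T^k_{kk}\subseteq\{0\}$, Lemma 3.1 applies to $T^k$ and $k$. Apply it for $k=n,n-1,\dots,0$ in turn. An assignment satisfying $T^{n+1}=M$ is thereby extended to an assignment on all of $V$ satisfying $T^0=T$. $\square$

**Corollary 3.3.** *An STP $T$ is consistent if and only if no entry of $M$ is empty. In that case $M$ is decomposable, and*

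$$M_{ij}=\{x_j-x_i\mid x\text{ is a solution of }T\}. \tag{3.2}$$

*Hence $M$ is the minimal network of $T$, and $M_{0i}$ is the minimal domain of $X_i$.*

**Proof.** $M$ is equivalent to $T$, so an empty entry excludes all solutions. If no entry is empty, Theorem 3.2 shows that $M$ is decomposable and that $x_0=0$ extends to a solution. For $i\neq j$ and $t\in M_{ij}$, the assignment $x_i=0$, $x_j=t$ satisfies $M$, so it also extends to a solution. Since every solution satisfies $M$, this proves (3.2); for $i=j$ both sides are $\{0\}$. Finally, every network equivalent to $T$ must allow the differences on the right of (3.2). $\square$

**Corollary 3.4.** *Consistency of an STP can be decided in $O(n^3)$ arithmetic operations. For a consistent STP, the same computation gives the minimal network and domains. A solution can then be assembled without backtracking, in any order of the variables, in $O(n^2)$ further operations.*

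**Proof.** Store each interval by its two end points, possibly infinite, and record whether each is included. Fig. 1 evaluates (2.4) for $(n+1)^3$ triples, at constant cost each.

To assemble a solution, start from $x_0=0$. Suppose that $x$ satisfies $M$ on $S$, and let $k\notin S$. The interval $\bigcap_{i\in S}(x_i+M_{ik})$ is nonempty by decomposability, and it can be computed in $O(n)$ operations. Any choice of $x_k$ in it keeps $M$ satisfied. $\square$

**Illustration.** In Example 1.1, let $X_0$ be noon, and let $X_1,X_2,X_3$ be the times of departure, arrival at the hub and delivery. Table 1 shows the run.

*Table 1. The networks computed for Example 1.1.*

| $ij$ | $T^0$ | $T^1$ | $T^2$ | $T^3$ | $T^4=M$ |
|---|---|---|---|---|---|
| 01 | [0, 10) | [0, 10) | [0, 10) | [0, 10) | [0, 10) |
| 02 | ℝ | ℝ | [20, 40) | [20, 40) | [20, 35) |
| 03 | (−∞, 45] | (−∞, 45] | (−∞, 45] | (30, 45] | (30, 45] |
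| 12 | [20, 30] | [20, 30] | [20, 30] | [20, 30] | [20, 30] |
| 13 | ℝ | (−∞, 45] | (−∞, 45] | (30, 45] | (30, 45] |
| 23 | (10, ∞) | (10, ∞) | (10, 25] | (10, 25] | (10, 25] |

The possible delivery times form $M_{03}=(30,45]$. To extend $x_0=0$, $x_3=32$, read the table from right to left. Round 3 needs no action. In round 2, the network $T^2$ requires $x_2\in[20,40)\cap[7,22)$, and we take $x_2=21$. In round 1, the network $T^1$ requires $x_1\in[0,10)\cap[-9,1]\cap[-13,\infty)$, and we take $x_1=1$. Round 0 needs no action, and $(0,1,21,32)$ is a solution.

Neither $T^1$ nor $T^2$ is itself decomposable, since both allow $x_0=0$, $x_3=5$. The proof asks for no closure property of the intermediate networks.

## 4. The distance graph

The three tasks of Section 1 are now solved. This section recovers the graph formulation used in [4]. Assume that every $T_{ij}$ is nonempty and closed, though possibly unbounded. Write

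$$T_{ij}=[-a_{ji},a_{ij}],\qquad a_{ij}\in\mathbb R\cup\{+\infty\}, \tag{4.1}$$

where $[a,b]$ always means $\{t\in\mathbb R\mid a\le t\le b\}$.

The *distance graph* has an edge $i\to j$ of length $a_{ij}$ whenever $i\ne j$ and $a_{ij}$ is finite. Let $d_{ij}$ be the infimum of the lengths of walks from $i$ to $j$. The empty walk has length 0, and $d_{ij}=+\infty$ if there is no walk. The *d-graph constraints* are $x_j-x_i\le d_{ij}$.

**Corollary 4.1.** *An STP with nonempty closed intervals is consistent if and only if its distance graph has no negative cycle. If it is consistent, then*

$$M_{ij}=[-d_{ji},d_{ij}]. \tag{4.2}$$

*In that case it is decomposable relative to its d-graph constraints, these constraints form its minimal network, and the minimal domain of $X_i$ is $[-d_{i0},d_{0i}]$.*

**Proof.** If a network has nonempty entries $[-u_{ji},u_{ij}]$, then its relaxation through $k$ has entries of the same form, possibly empty, with $u_{ij}$ replaced by $\min(u_{ij},u_{ik}+u_{kj})$. So in each $T^k$, up to and including the first one with an empty entry, every finite $u_{ij}$ is the length of a walk from $i$ to $j$.

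If $T$ is inconsistent, an empty entry appears by Corollary 3.3. When it first does, $u_{ij}+u_{ji}<0$. This gives a closed walk of negative length, and one of the cycles into which that walk splits is negative.

If $T$ is consistent, adding the constraints along a walk shows that every solution satisfies $x_j-x_i\le d_{ij}$. Taking $i=j$ excludes negative cycles. For the bounds $u_{ij}$ of $M$, equation (3.2) now gives $u_{ij}\le d_{ij}$. Also $d_{ij}\le u_{ij}$, because $u_{ij}$ is infinite or the length of a walk. This proves (4.2), and the rest is Corollary 3.3. $\square$

The correctness of the Floyd–Warshall algorithm on these graphs is thus a consequence of the proof.

## 5. Relations to other proofs

The results above are those of [4], which attributes the negative cycle criterion to Shostak [13] and others. Only the route to them is offered as new.

*The original proof.* Dechter, Meiri and Pearl extend an assignment one variable at a time within a fixed network, the d-graph. The triangle inequality shows that the bounds on the new variable are pairwise compatible. The passage from pairwise to joint compatibility is Helly's theorem on the line. It also underlies van Beek and Dechter's theorem on path consistent row-convex networks [14], and (3.1) is a standard max–min proof of it. In Lemma 3.1, pairwise compatibility is simply the definition of the update, so path consistency never has to be established. Montanari [11] had already shown that one sweep suffices when composition distributes over intersection. That law is not used here either.

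*The extension formula.* The shortest earlier proof of decomposability that I know adapts McShane's formula for Lipschitz functions [10]:

$$x_j=\min_{i\in S}\,(x_i+d_{ij}). \tag{5.1}$$

See [2, Theorem A.1] for an asymmetric version and [7, Theorem 4.1] for a general version in terms of walks. If the intervals are closed, the distances finite, and the basic facts about shortest paths granted, (5.1) proves decomposability in a few lines. I do not claim to shorten that isolated step. To obtain the whole theorem from it, however, one must also supply:

(1) the existence of shortest paths and their triangle inequality;

(2) a proof that the algorithm computes them and detects negative cycles (see [15] for a fully detailed one);

(3) a treatment of variables unreachable from $S$, for which (5.1) is infinite;

(4) a treatment of strict bounds, which (5.1) can violate because it selects end points. The usual tools are an arithmetic of bounds marked as strict or weak [5], or a perturbation by a small $\varepsilon$ (see, e.g., [12, Lemma 1]).

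Lemma 3.1 and its iteration replace the formula together with all four items. This is the sense in which the present proof is simpler.

*Variable elimination.* The closest ancestor of the proof is Fourier–Motzkin elimination, in the form of directional path consistency [3; 4, Section 5]. Kong, Li and Sioutis [8, Theorem 1] show that back-substitution through such an elimination step is equivalent to the Helly property. The case $k\notin S$ of Lemma 3.1 is this known step. The algebraic likeness between path algorithms and elimination is also classical [1, 9].

Elimination discards $X_k$, so its back-substitution extends only assignments to the variables that have not yet been eliminated. Fig. 1 keeps $X_k$ and goes on tightening its constraints. The point added here is that back-substitution can then pass over any variable that already has a value. This turns the elimination proof of consistency into a proof of full decomposability and minimality at no extra cost. I have not seen the argument in the literature, though one this short may be known informally.

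## 6. Summary and conclusions

Each round of the Floyd–Warshall algorithm preserves the solutions of an STP and, as long as no interval is empty, guarantees that one variable can be filled in if it is missing. Reading the rounds backwards proves decomposability. Applying decomposability to one variable gives the consistency test, and applying it to two variables gives minimality. The only property of intervals needed in the extension step is convexity, which is why strict and infinite bounds require no separate treatment.
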